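\documentclass[10pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1.3in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\dd}{\,\mathrm{d}}
\allowdisplaybreaks

\title{Heavy-ball Dynamics with Nonlinear Drag Achieve\\ Size-independent Acceleration in $L^q$, $q<2$,\\ for Smooth Nonconvex Particle Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Momentum methods find an $\eps$-stationary point of a nonconvex function with $O(\eps^{-7/4})$ gradient evaluations if the gradient and Hessian are Lipschitz continuous.
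For the energy per particle of an $n$-particle system, the Lipschitz constant of the Hessian can grow like $\sqrt n$, so the guarantee is lost for large $n$.
We show that acceleration survives, uniformly in $n$, when the gradient is measured in the normalized $L^q$ norm with $q<2$.
Our results cover lattice energies, mean-field interactions, and two-layer networks built from functions with bounded derivatives.
With bounds up to order three, a branch-free heavy-ball method with a nonlinear drag on each particle needs $O(\eps^{-1-q/2})$ gradients for $3/2\le q<2$.
With bounds up to order four, a nested method extends this rate to $4/3\le q<2$.
We prove a matching lower bound for deterministic first-order methods, using scalar particles with a dense quadratic coupling.
At $q=2$ it is $\Omega(\eps^{-2})$, so the restriction to $q<2$ is necessary.
\end{abstract}

\section{Introduction}\label{sec:intro}
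We study the minimization of the energy per particle of a large system:
\begin{equation}\label{eq:problem}
\min_{x=(x^1,\dots,x^n)\in(\R^m)^n} f(x),
\end{equation}
where $f$ is smooth and bounded below but need not be convex.
A basic example is
\begin{equation}\label{eq:model}
f(x)=\frac12\ip{x}{Ax}+\frac1n\sum_{i=1}^n W_i(x^i),
\qquad
\ip{x}{y}:=\frac1n\sum_{i=1}^n x^i\cdot y^i .
\end{equation}
Other examples are interaction energies and the training loss of a two-layer network, whose neurons play the role of particles~\cite{MMN}.
Gradients are taken with respect to $\ip{\cdot}{\cdot}$, so that $-(\nabla f)^i$ is the force on particle $i$.
If $\nabla f$ is Lipschitz continuous, gradient descent (GD) reduces the root-mean-square force to $\eps$ in $O(\eps^{-2})$ steps, regardless of $n$.

Momentum improves on GD when the Hessian is $L_2$-Lipschitz.
Okamura, Marumo, and Takeda~\cite{OMT} proved that a time average of the solution to the heavy-ball ordinary differential equation (HB-ODE)
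\begin{equation}\label{eq:hb}
\ddot x(t)=-\alpha\dot x(t)-\nabla f(x(t))
\end{equation}
is $\eps$-stationary after time $O(L_2^{1/4}\eps^{-7/4})$ for a suitable $\alpha$.
Several algorithms attain the same rate~\cite{LiLin,MT24,MT25,US}.
If the third derivative is $L_3$-Lipschitz, then $O(L_3^{1/6}\eps^{-5/3}\log(1/\eps))$ evaluations suffice~\cite{CUPG}.

These guarantees deteriorate with the size of the system.
Take $f(x)=\frac1n\sum_i\cos x^i$.
Moving one particle from $0$ to $\pi$ is a displacement of norm $\pi/\sqrt n$, and it changes the Hessian by $2$ in operator norm.
Thus $L_2=\Omega(\sqrt n)$, and similarly $L_3=\Omega(n)$.
The two accelerated bounds become $n^{1/8}\eps^{-7/4}$ and $n^{1/6}\eps^{-5/3}$, and neither improves on GD once $n\ge\eps^{-2}$.
This leads to two questions.
\begin{itemize}
\item Can a momentum method outperform GD on smooth nonconvex systems uniformly in $n$?
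\item If so, what is the best possible rate, and does a simple method attain it?
\end{itemize}

\paragraph{Our contribution.}
The answers depend on the norm $\norm{\cdot}_q$ in which the forces are averaged over the particles.
For an integer $s\ge3$, let $\mathcal F_s$ be the class of functions~\eqref{eq:model}, for all $n$ and $m$, such that $A$ is symmetric with operator norm at most $1$, the derivatives of each $W_i$ of orders $2,\dots,s$ have norm at most $1$, and $f(0)-\inf f\le1$.
For $1\le q\le2$, we show that the deterministic first-order complexity of reaching $\norm{\nabla f(x)}_q\le\eps$ on $\mathcal F_s$ is
\begin{equation}\label{eq:main}
\Theta\bigl(\eps^{-\max\{1+q/2,\;7/4\}}\bigr)\quad\text{if }s=3,
\qquad
\Theta\bigl(\eps^{-\max\{1+q/2,\;5/3\}}\bigr)\quad\text{if }s\ge4 .
\end{equation}
The lower bounds with exponents $7/4$ and $5/3$ are due to Zhou~\cite{Zhou}.
We prove the upper bounds for $q<2$ and the lower bound with exponent $1+q/2$.

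The upper bounds come from replacing the linear friction in~\eqref{eq:hb} with a drag proportional to $|\dot x^i|^{p-2}\dot x^i$ on each particle, where $1/p+1/q=1$.
For $3/2\le q<2$, the resulting ODE attains the exponent $1+q/2$ (Theorem~\ref{thm:ode}).
So does a single-loop discretization with no tests, in which each particle uses only its own state and force (Theorem~\ref{thm:discrete}).
For $4/3\le q<3/2$, we need one more derivative, and we use this discretization inside a Newton-type iteration (Theorem~\ref{thm:newton}).
These theorems also apply to interaction energies and two-layer networks with bounded derivatives (Proposition~\ref{prop:examples}).

The lower bound (Theorem~\ref{thm:lower}) holds for scalar particles and every $s$, with a dense matrix $A$.
In particular, no deterministic first-order method improves on GD on $\mathcal F_s$ in the usual norm $q=2$.

\paragraph{Notation.}
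We write $|\cdot|$ for the Euclidean norm and set $\norm{x}_p:=(\frac1n\sum_i|x^i|^p)^{1/p}$, which is nondecreasing in $p$.
Whenever $p$ and $q$ appear together, $1/p+1/q=1$.
Then $(p-1)(q-1)=1$, and $\norm{\cdot}_q$ is dual to $\norm{\cdot}_p$ under $\ip{\cdot}{\cdot}$.
For $p>2$, define the drag $\Psi$ by $\Psi(v)^i:=|v^i|^{p-2}v^i$.
It satisfies
\begin{equation}\label{eq:Psi}
\ip{\Psi(v)}{v}=\norm{v}_p^p,\qquad \norm{\Psi(v)}_q=\norm{v}_p^{p-1}.
\end{equation}
We view the derivative $D^kf(x)$ as a $k$-linear form.
The initial point is $x_0$, and $\Delta:=f(x_0)-\inf f$.
An oracle call at $x$ returns $f(x)$ and $\nabla f(x)$.

\section{Related Work}\label{sec:related}

\paragraph{Acceleration for nonconvex functions.}
Table~\ref{tab} lists what the existing bounds give on $\mathcal F_s$.
The use of averaged iterates goes back to Li and Lin~\cite{LiLin} and Marumo and Takeda~\cite{MT24}.
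Our starting point is its continuous-time form in~\cite{OMT}, which combines energy dissipation, integration by parts against a weight, and a comparison between the mean gradient and the gradient at the mean.
Restart-free algorithms were later given by Hermant et al.~\cite{Hermant}, using random parameters, and by Ushiyama and Sato~\cite{US}, who reduce the velocity when its Euclidean norm is large.
For $n=1$, the rate in Theorem~\ref{thm:discrete} is the one obtained in~\cite{MT25} for H\"older continuous Hessians.
All these works use one Euclidean norm for both the gradient and the Hessian.
We are not aware of an earlier $o(\eps^{-2})$ first-order bound on $\mathcal F_s$ that is uniform in $n$.

\begin{table}[t]
\centering
\caption{Oracle calls needed to reach $\norm{\nabla f(x)}_q\le\eps$ for an $n$-particle system in $\mathcal F_s$.}\label{tab}
\smallskip
\begin{tabular}{@{}llll@{}}\toprule
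 & Complexity & Norm & Smoothness\\\midrule
GD & $O(\eps^{-2})$ & $q\le2$ & $s\ge3$\\
\cite{LiLin,MT24,MT25,US} & $O(n^{1/8}\eps^{-7/4})$ & $q\le2$ & $s\ge3$\\
\cite{CUPG} & $O(n^{1/6}\eps^{-5/3}\log(1/\eps))$ & $q\le2$ & $s\ge4$\\\midrule
Theorem~\ref{thm:discrete} & $O(\eps^{-1-q/2})$ & $3/2\le q<2$ & $s\ge3$\\
Theorem~\ref{thm:newton} & $O(\eps^{-1-q/2})$ & $4/3\le q<3/2$ & $s\ge4$\\
Theorem~\ref{thm:lower} & $\Omega(\eps^{-1-q/2})$ (deterministic, large $n$) & $1\le q\le2$ & every $s$\\\bottomrule
\end{tabular}
\end{table}

\paragraph{Large systems and mean-field limits.}
The mean-field limit of the heavy-ball method for neural networks is studied in~\cite{WKM}, and accelerated flows for geodesically convex functionals of a measure are studied in~\cite{CLTW}.
In optimal control, the failure of integral functionals to be smooth on $L^2$ is known as the two-norm discrepancy~\cite{Troltzsch}.
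Regularizing each term of a partially separable function separately is an established device in higher-order methods~\cite{CTW}.

\paragraph{Nonlinear damping.}
Damping by a power of the velocity is classical for wave equations~\cite{LS}, and it has been proposed for optimization~\cite{ABC,KLS}.
Its purpose here is to control the velocity in the norm in which the Hessian is continuous.

\paragraph{Lower bounds.}
Our hard instance uses the resisting oracle of~\cite{NY}, a chain with a one-sided potential as in~\cite{CDHS2}, and Zhou's idea of inserting long quadratic chains between the nonlinear variables~\cite{Zhou}.
Those constructions are hidden by rotations, which do not preserve the form~\eqref{eq:model} for $m=1$.
We instead concentrate each nonlinear variable on a small group of particles and spread each quadratic chain over half of the system.

\section{Analysis of Heavy-ball ODE with Nonlinear Drag}\label{sec:ode}
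This section treats the equation
\begin{equation}\label{eq:ode}
\ddot x(t)=-\alpha\Psi(\dot x(t))-\nabla f(x(t)),\qquad x(0)=x_0,\quad \dot x(0)=0,
\end{equation}
with a constant $\alpha>0$.
For $p=3$, each particle experiences quadratic air resistance.
All our upper bounds use the following assumption, which depends on an exponent $p\in(2,4]$.

\begin{assumption}\label{asm}
Let $\ell:=\lceil p\rceil-1\in\{2,3\}$.
The function $f$ is $C^\ell$, and there are $L,M>0$ such that, for all $x,y,h_1,\dots,h_\ell$,
\begin{enumerate}
\item[\textup{(a)}] $\norm{\nabla f(x)-\nabla f(y)}_2\le L\norm{x-y}_2$,
\item[\textup{(b)}] $\bigl|(D^\ell f(x)-D^\ell f(y))[h_1,\dots,h_\ell]\bigr|\le M\norm{x-y}_p^{p-\ell}\prod_{j=1}^\ell\norm{h_j}_p$.
\end{enumerate}
\end{assumption}

Let $T_x$ be the Taylor polynomial of $f$ of degree $\ell$ at $x$.
Part (b), the integral form of the remainder, and duality give
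\begin{equation}\label{eq:taylor}
|f(x+h)-T_x(h)|\le\frac M2\norm{h}_p^p,
\qquad
\norm{\nabla f(x+h)-\nabla T_x(h)}_q\le M\norm{h}_p^{p-1}.
\end{equation}

\subsection{Systems Satisfying the Assumption}
Unlike $L_2$ and $L_3$, the constant $M$ does not grow with the system.

\begin{proposition}\label{prop:examples}
Let $p\in(2,4]$ and $B>0$.
\begin{enumerate}
\item[\textup{(i)}] Let $f(x)=\frac12\ip{x}{Ax}+\frac1n\sum_e w_e\phi_e(x^e)$, where $e$ ranges over sets of at most $k$ particles and $x^e:=(x^i)_{i\in e}$.
Suppose that $A$ has operator norm at most $B$, that $w_e\ge0$ and $\sum_{e\ni i}w_e\le1$ for each $i$, and that the derivatives of $\phi_e$ of orders $2,\dots,\lceil p\rceil$ have norm at most $B$.
Then Assumption~\ref{asm} holds with $L=2B$ and $M=2kB$.
\item[\textup{(ii)}] Let $f$ be an average of finitely many functions $R(\frac1n\sum_i\psi(x^i))$, where $R\colon\R\to\R$ and $\psi\colon\R^m\to\R$ have derivatives of orders $1,\dots,\lceil p\rceil$ of norm at most $B$.
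Then Assumption~\ref{asm} holds with $L$ and $M$ depending only on $B$.
\end{enumerate}
\end{proposition}

Case (i) contains~\eqref{eq:model}, energies on graphs of bounded degree, and mean-field pair interactions ($w_e=1/n$).
Case (ii) is the empirical risk of a two-layer network, where the loss $R$ and the neuron $\psi$ depend on the data point.

\begin{proof}
Put $\nu:=p-\ell\in(0,1]$.
A map that is bounded by $B$ and $B$-Lipschitz is $\nu$-H\"older with constant $2B$.

(i) The condition on the weights gives $\frac1n\sum_ew_e|h^e|^2\le\norm{h}_2^2$, which proves (a).
Since $|h^e|^p\le k\sum_{i\in e}|h^i|^p$ for $2<p\le4$, it also gives $\frac1n\sum_ew_e|h^e|^p\le k\norm{h}_p^p$.
The left-hand side of (b) is at most $\frac{2B}n\sum_ew_e|x^e-y^e|^\nu\prod_j|h_j^e|$.
H\"older's inequality with exponents $p/\nu,p,\dots,p$ now proves (b).

(ii) Write $N(x):=\frac1n\sum_i\psi(x^i)$.
The second derivative of $R\circ N$ along $h$ is at most $(B^3+B^2)\norm{h}_2^2$ in absolute value, which proves (a).
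For $1\le j\le\ell$, we have $j+\nu\le p$.
Hence H\"older's inequality shows that $D^jN$ is bounded by $B$ and is $\nu$-H\"older with constant $2B$, when all arguments are measured in $\norm{\cdot}_p$.
The scalars $R^{(j)}(N(x))$ are bounded by $B$ and are $B^2$-Lipschitz in $\norm{\cdot}_p$, so they are $\nu$-H\"older too.
By the chain rule, $D^\ell(R\circ N)$ is a sum of at most five products of such factors, which proves (b).
\end{proof}

\subsection{Convergence Rate}
The right-hand side of~\eqref{eq:ode} is locally Lipschitz in $(x,\dot x)$.
By~\eqref{eq:Psi}, any solution satisfies
\begin{equation}\label{eq:energy}
\frac{\mathrm d}{\mathrm dt}\Bigl(\frac12\norm{\dot x}_2^2+f(x)\Bigr)=-\alpha\norm{\dot x}_p^p .
\end{equation}
As $f$ is bounded below, the velocity stays bounded, so there is a unique solution on $[0,\infty)$.
We divide time into windows of length $\tau$ and average over the $b$-th window:
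\[
\bar x_b:=\int_0^\tau w(t)\,x((b-1)\tau+t)\dd t,\qquad w(t):=\frac{6t(\tau-t)}{\tau^3}.
\]

\begin{theorem}\label{thm:ode}
Suppose that Assumption~\ref{asm} holds with $p\in(2,3]$.
Given $\eps>0$, set
\begin{equation}\label{eq:r}
r:=\Bigl(\frac{\eps}{10M}\Bigr)^{q-1},
\end{equation}
$\tau:=\sqrt{12r/\eps}$, and $\alpha:=M\tau^{p-1}$.
Then every positive integer $K\ge20\Delta/(\eps r)$ satisfies
\[
\frac1K\sum_{b=1}^K\norm{\nabla f(\bar x_b)}_q\le\eps .
\]
If $\eps r\le\Delta$, the smallest such $K$ corresponds to the time $K\tau=O\bigl(\Delta M^{(q-1)/2}\eps^{-1-q/2}\bigr)$.
\end{theorem}

For $p=3$, this is the time $O(\Delta M^{1/4}\eps^{-7/4})$ of~\cite{OMT}, with $M$ in place of $L_2$ and with the force measured in $\norm{\cdot}_{3/2}$.
As in that paper, the bound does not involve $L$.

\subsection{Proof of Theorem~\ref{thm:ode}}
The first step is a two-norm version of the inequalities for averaged gradients in~\cite{MT24,OMT}.

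\begin{lemma}\label{lem:jensen}
Suppose that Assumption~\ref{asm}(b) holds with $p\in(2,3]$.
Let $Y$ be a random point in a set of $\norm{\cdot}_p$-diameter at most $\rho$.
Then $\norm{\nabla f(\mathbb EY)-\mathbb E\nabla f(Y)}_q\le M\rho^{p-1}$.
\end{lemma}
\begin{proof}
Apply~\eqref{eq:taylor} with $x=\mathbb EY$ and $h=Y-\mathbb EY$, so that $\norm{h}_p\le\rho$.
Since $\ell=2$, the map $\nabla T_x$ is affine, and hence $\mathbb E\nabla T_x(h)=\nabla f(x)$.
\end{proof}

The lemma requires a bound on the displacement in $\norm{\cdot}_p$.
The energy identity for linear friction controls only $\norm{\dot x}_2$, whereas~\eqref{eq:energy} controls $\norm{\dot x}_p$.
The drag force itself is then small in the dual norm, by~\eqref{eq:Psi}.

\begin{proof}[Proof of Theorem~\ref{thm:ode}]
All integrals below are over the $b$-th window, with $w$ shifted accordingly.
Define $\rho_b\ge0$ by $\rho_b^p:=\tau^{p-1}\int\norm{\dot x}_p^p\dd t$.
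H\"older's inequality gives
\begin{equation}\label{eq:holder}
\int\norm{\dot x}_p\dd t\le\rho_b,\qquad \int\norm{\dot x}_p^{p-1}\dd t\le\tau^{2-p}\rho_b^{p-1}.
\end{equation}
The weight vanishes at both ends of the window.
Thus~\eqref{eq:ode} and integration by parts yield
\[
\int w\,\nabla f(x)\dd t=\int\dot w\,\dot x\dd t-\alpha\int w\,\Psi(\dot x)\dd t .
\]
We have $|\dot w|\le6/\tau^2$, $w\le3/(2\tau)$, and $\norm{\dot x}_q\le\norm{\dot x}_p$.
By~\eqref{eq:Psi} and~\eqref{eq:holder}, the right-hand side has $\norm{\cdot}_q$-norm at most $6\rho_b/\tau^2+\frac32M\rho_b^{p-1}$.
The trajectory has diameter at most $\rho_b$ on the window, so Lemma~\ref{lem:jensen} gives
\[
\norm{\nabla f(\bar x_b)}_q\le\frac{6\rho_b}{\tau^2}+\frac52M\rho_b^{p-1}.
\]
Integrating~\eqref{eq:energy} shows that $M\sum_{b\le K}\rho_b^p\le\Delta$.
Since $Mr^p=\eps r/10$, the mean of $\rho_b^p$ over $b\le K$ is at most $r^p$.
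The means of $\rho_b$ and $\rho_b^{p-1}$ are therefore at most $r$ and $r^{p-1}$.
Hence the mean of $\norm{\nabla f(\bar x_b)}_q$ is at most $\eps/2+\eps/4$.
Finally, if $\eps r\le\Delta$, the smallest admissible $K$ gives $K\tau=O(\Delta\eps^{-3/2}r^{-1/2})$, which is the stated bound.
\end{proof}

\section{Analysis of a Single-loop Discretization}\label{sec:discrete}
Starting from $x_0$ and $v_0=0$, we iterate
\begin{equation}\label{eq:alg}
y_k=x_{k-1}+\frac12v_{k-1},\qquad
v_k+\frac\alpha L\Psi(v_k)=v_{k-1}-\frac1Lg_k,\qquad
x_k=x_{k-1}+v_k,
\end{equation}
where $g_k=\nabla f(y_k)$.
The point $y_k$ lies halfway between the query points of Polyak's and Nesterov's methods with momentum parameter one.
The middle equation decouples over the particles.
If $u$ denotes its right-hand side, then $v_k^i$ points along $u^i$, and its length is the unique root $t\ge0$ of $t+(\alpha/L)t^{p-1}=|u^i|$.
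For $p=3$, this reads
\[
v_k^i=\frac{2u^i}{1+\sqrt{1+4\alpha|u^i|/L}} .
\]
For an integer $\tau\ge2$, the outputs are the window averages
\begin{equation}\label{eq:avg}
\bar y_b:=\sum_{j=1}^\tau w_j\,y_{(b-1)\tau+j},\qquad w_j:=\frac{6(j-1)(\tau+1-j)}{\tau^3-\tau}.
\end{equation}
The weights are nonnegative and sum to one.

\subsection{Complexity Bound}
\begin{theorem}\label{thm:discrete}
Suppose that Assumption~\ref{asm} holds with $p\in(2,3]$.
Given $\eps>0$, define $r$ by~\eqref{eq:r}, and set $\tau:=\max\{3,\lceil\sqrt{12Lr/\eps}\rceil\}$ and $\alpha:=M\tau^{p-1}$.
Then every positive integer $K\ge20\Delta/(\eps r)$ satisfies
\[
\frac1K\sum_{b=1}^K\norm{\nabla f(\bar y_b)}_q\le\eps .
\]
If $\eps r\le\Delta$ and $\eps\le Lr$, then a point with $\norm{\nabla f(x)}_q\le\eps$ is found with
\begin{equation}\label{eq:complexity}
O\bigl(\Delta L^{1/2}M^{(q-1)/2}\eps^{-1-q/2}\bigr)
\end{equation}
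gradient evaluations.
The implied constant is absolute.
\end{theorem}

When $\Delta>0$, both conditions on $\eps$ hold for all small $\eps$, because $1<q<2$.
The windows serve only to form the outputs, and the velocity is never reset.

\subsection{Proof of Theorem~\ref{thm:discrete}}
We prove two lemmas in a slightly wider setting, which is needed in Section~\ref{sec:newton}.
In both lemmas, $f$ satisfies Assumption~\ref{asm}(a) and need not be bounded below.
Either Assumption~\ref{asm}(b) holds with $p\in(2,3]$, or $f$ is quadratic, $p>2$ is arbitrary, and we put $M=0$.
The parameters $\alpha>0$ and $\tau\ge2$ are arbitrary.
The vectors $g_k$ in~\eqref{eq:alg} need only satisfy $\norm{g_k-\nabla f(y_k)}_q\le\delta$.

\begin{lemma}\label{lem:energy}
For every $N\ge1$,
\[
f(x_N)+\Bigl(\alpha-\frac54M\Bigr)\sum_{k=1}^N\norm{v_k}_p^p\le f(x_0)+\delta\sum_{k=1}^N\norm{v_k}_p .
\]
\end{lemma}
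\begin{proof}
Let $P_k:=LI-\frac12\nabla^2f(x_k)$, which is positive definite, and let
\[
\Phi_k:=f(x_k)+\frac12\ip{P_kv_k}{v_k}.
\]
Fix $k$ and write $u=v_{k-1}$, $v=v_k$, and $H=\nabla^2f(x_{k-1})$.
Expand both $f(x_k)$ and $\nabla f(y_k)$ around $x_{k-1}$.
By~\eqref{eq:taylor},
\[
f(x_k)-f(x_{k-1})\le\ip{\nabla f(y_k)}{v}+\frac12\ip{H(v-u)}{v}+\frac M2\norm{v}_p^p+\frac M2\norm{u}_p^{p-1}\norm{v}_p .
\]
The update~\eqref{eq:alg} gives
\[
\ip{\nabla f(y_k)}{v}\le-L\ip{v-u}{v}-\alpha\norm{v}_p^p+\delta\norm{v}_p .
\]
The two terms containing $v-u$ add up to
\begin{align*}
-\ip{P_{k-1}(v-u)}{v}
&\le\frac12\ip{P_{k-1}u}{u}-\frac12\ip{P_{k-1}v}{v}\\
&\le\frac12\ip{P_{k-1}u}{u}-\frac12\ip{P_kv}{v}+\frac M4\norm{v}_p^p,
\end{align*}
where we used $P_{k-1}\succeq0$ and then Assumption~\ref{asm}(b).
Consequently,
\[
\Phi_k-\Phi_{k-1}\le-\Bigl(\alpha-\frac34M\Bigr)\norm{v_k}_p^p+\frac M2\norm{v_{k-1}}_p^{p-1}\norm{v_k}_p+\delta\norm{v_k}_p .
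\]
Now sum over $k$.
Young's inequality and $v_0=0$ give $\sum_k\norm{v_{k-1}}_p^{p-1}\norm{v_k}_p\le\sum_k\norm{v_k}_p^p$.
The claim follows from $\Phi_0=f(x_0)$ and $\Phi_N\ge f(x_N)$.
\end{proof}

The discretization error thus has the same form as the work done by the drag, and the drag absorbs it.
This is why the method needs no safeguard.

\begin{lemma}\label{lem:window}
Define $\rho_b\ge0$ by $\rho_b^p:=\tau^{p-1}\sum_k\norm{v_k}_p^p$, where $k$ ranges over $(b-1)\tau<k\le b\tau$.
Then $\sum_k\norm{v_k}_p\le\rho_b$, $\norm{\bar y_b-x_{(b-1)\tau}}_p\le\frac32\rho_b$, and
\[
\norm{\nabla f(\bar y_b)}_q\le\frac{6L\rho_b}{\tau^2}+\Bigl(\frac{2\alpha}{\tau^{p-1}}+3M\Bigr)\rho_b^{p-1}+\delta .
\]
\end{lemma}
\begin{proof}
Renumber the steps of the window as $1,\dots,\tau$.
As in~\eqref{eq:holder}, we have $\sum_j\norm{v_j}_p\le\rho_b$ and $\sum_j\norm{v_j}_p^{p-1}\le\tau^{2-p}\rho_b^{p-1}$.
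Formula~\eqref{eq:avg} gives $w_1=w_{\tau+1}=0$, $|w_{j+1}-w_j|\le6/\tau^2$, and $w_j\le2/\tau$.
Summation by parts yields
\[
\sum_{j=1}^\tau w_jg_j=L\sum_{j=1}^\tau(w_{j+1}-w_j)v_j-\alpha\sum_{j=1}^\tau w_j\Psi(v_j).
\]
Therefore
\[
\Bigl\lVert\sum_jw_j\nabla f(y_j)\Bigr\rVert_q\le\frac{6L\rho_b}{\tau^2}+\frac{2\alpha}{\tau^{p-1}}\rho_b^{p-1}+\delta .
\]
For $2\le i,j\le\tau$, both $y_j-x_0$ and $y_j-y_i$ are linear combinations of $v_1,\dots,v_\tau$ with coefficients of absolute value at most $3/2$.
Their $\norm{\cdot}_p$-norms are thus at most $\frac32\rho_b$, which proves the second claim.
By Lemma~\ref{lem:jensen}, $\nabla f(\bar y_b)$ differs from $\sum_jw_j\nabla f(y_j)$ by at most $M(\frac32\rho_b)^{p-1}\le3M\rho_b^{p-1}$.
For quadratic $f$, the two are equal.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:discrete}]
Here $\delta=0$ and $\alpha\ge3M$, so $\alpha-\frac54M\ge\alpha/2$.
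Lemma~\ref{lem:energy} with $N=K\tau$ gives $M\sum_{b\le K}\rho_b^p\le2\Delta$.
The mean of $\rho_b^p$ is therefore at most $r^p$.
By Lemma~\ref{lem:window}, the mean of $\norm{\nabla f(\bar y_b)}_q$ is at most $6Lr/\tau^2+5Mr^{p-1}\le\eps$.

Running the method and selecting the best average takes $K(\tau+1)$ gradients.
Under the stated conditions, we can take $K=O(\Delta/(\eps r))$, and $\tau=O(\sqrt{Lr/\eps})$.
This gives~\eqref{eq:complexity}.
\end{proof}

\section{Analysis under Third-order Smoothness}\label{sec:newton}
For $p>3$, Lemma~\ref{lem:jensen} fails, because averaging does not cancel the quadratic term of $\nabla f$.
We remove that term by Newton-type corrections.
The Hessian may be strongly indefinite on a few particles, so we solve the Newton equations only approximately, in $\norm{\cdot}_q$, by the iteration~\eqref{eq:alg}.

\subsection{Complexity Bound}
\begin{theorem}\label{thm:newton}
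Suppose that Assumption~\ref{asm} holds with $p\in(3,4]$.
Define $r$ by~\eqref{eq:r}, and suppose that $\eps r\le\Delta$ and $\eps\le Lr$.
There is a deterministic method that, given $L$, $M$, $p$, and $\eps$, finds a point with $\norm{\nabla f(x)}_q\le\eps$ using
\[
O\bigl(\Delta L^{1/2}M^{(q-1)/2}\eps^{-1-q/2}\bigr)
\]
evaluations of $f$ and $\nabla f$.
The implied constant is absolute.
\end{theorem}

For $p=4$, the bound is $O(\Delta L^{1/2}M^{1/6}\eps^{-5/3})$, with no logarithmic factor.

We describe one round of the method for $M=1$; the general case follows by rescaling.
The round starts at a point $z_0$ and uses absolute constants $\Lambda\ge1$ and $\lambda\in(0,1/16]$, which are fixed in the proof.
Let $S$ be the smallest positive integer with $4^S\ge L$, and set
\[
\tau_j:=2^{S-j},\qquad \lambda_j:=8^{-j}\lambda,\qquad b_0:=\nabla f(z_0)/\lambda .
\]
For $j=0,\dots,S-1$, perform the following steps.
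\begin{enumerate}
\item Apply $\tau_j$ iterations of~\eqref{eq:alg} to the quadratic function
\[
Q_j(h):=\ip{b_j}{h}+\frac12\ip{\nabla^2f(z_j)h}{h},
\]
starting from $0$, with $\alpha=\Lambda\tau_j^{p-1}$ and gradient error at most $\delta=1$.
Let $a_j$ be the last iterate and $d_j$ the window average~\eqref{eq:avg} with $\tau=\tau_j$.
\item Evaluate $f$ at the following \emph{test points}: $z_j\pm d_j$, $z_j\pm2d_j$, and, for each $h\in\{a_j,d_j\}$,
\[
z_0+\tfrac12\lambda h,\ \ z_0-\lambda h\quad\text{if }j=0,
\qquad\quad
z_j\pm h,\ \ z_j+h\pm d_{j-1}\quad\text{if }j\ge1 .
\]
If one of them has value less than $f(z_0)-\lambda^2$, start a new round at that point.
\item Set $z_{j+1}:=z_j+\lambda_jd_j$ and
\[
b_{j+1}:=4\lambda_j\bigl(\nabla f(z_{j+1}+d_j)+\nabla f(z_{j+1}-d_j)-2\nabla f(z_{j+1})\bigr).
\]
\end{enumerate}
If the round is completed, the method outputs $z_S$.

Step 1 needs no Hessian oracle.
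By~\eqref{eq:taylor}, the central difference $(\nabla f(z+th)-\nabla f(z-th))/(2t)$ is within $t^{p-2}\norm{h}_p^{p-1}$ of $\nabla^2f(z)h$ in $\norm{\cdot}_q$.
We choose $t>0$ so that this bound is at most $1$.
A round therefore costs $O(S+\sum_j\tau_j)=O(1+\sqrt L)$ oracle calls.

\subsection{Proof of Theorem~\ref{thm:newton}}
The test points are chosen so that a nonnegative combination of their values reproduces $Q_j$ and cancels the unwanted cubic terms.
The use of asymmetric steps for such a cancellation is borrowed from~\cite{CUPG}.

\begin{lemma}\label{lem:round}
There are absolute constants $\Lambda$, $\lambda$, and $C\ge1$ such that, under Assumption~\ref{asm} with $p\in(3,4]$ and $M=1$, every completed round satisfies $\norm{\nabla f(z_S)}_q\le C$.
\end{lemma}
\begin{proof}
Let $F:=f-f(z_0)+\lambda^2$.
Since the round is completed, $F\ge0$ at all test points.
Throughout the proof, $O(\cdot)$ hides absolute constants, which in particular do not depend on $\lambda$, $j$, or $p$.
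We show by induction on $j$ that
\begin{equation}\label{eq:ind1}
F(z_j)\le2-2^{-j}
\end{equation}
and, if $j\ge1$,
\begin{equation}\label{eq:ind2}
\norm{d_{j-1}}_p\le2,\qquad 4\lambda_{j-1}\bigl(F(z_j+d_{j-1})+F(z_j-d_{j-1})\bigr)\le1 .
\end{equation}
This holds for $j=0$ because $F(z_0)=\lambda^2$.
Assume that it holds for some $j<S$.

\emph{Lower bound on $Q_j$.}
We claim that, for an absolute constant $C_0$ that does not depend on $\Lambda$,
\begin{equation}\label{eq:Qlower}
Q_j(h)\ge-C_0\bigl(1+\norm{h}_p^p\bigr)\qquad\text{for }h\in\{a_j,d_j\}.
\end{equation}
For $j=0$, the cubic expansion~\eqref{eq:taylor} at $z_0$ gives
\[
0\le\frac{8F(z_0+\frac12\lambda h)+F(z_0-\lambda h)}{3\lambda^2}=3+Q_0(h)+O\bigl(\lambda^{p-2}\norm{h}_p^p\bigr),
\]
which proves the claim.
For $j\ge1$, write $z=z_j$, $d=d_{j-1}$, $H=\nabla^2f(z)$, and $\kappa=4\lambda_{j-1}\le1/4$.
By~\eqref{eq:taylor} and $\norm{d}_p\le2$, the following identities hold up to errors $O(1+\norm{h}_p^p)$:
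\begin{align*}
F(z+h+d)+F(z+h-d)+2F(z-h)&=F(z+d)+F(z-d)+2F(z)\\
&\qquad+2\ip{Hh}{h}+D^3f(z)[d,d,h],\\
F(z+h)+F(z-h)&=2F(z)+\ip{Hh}{h},\\
\ip{b_j}{h}&=\kappa\,D^3f(z)[d,d,h].
\end{align*}
The first two left-hand sides are nonnegative.
Add them with weights $\kappa$ and $\frac12-2\kappa$, and use the third identity.
This gives
\[
0\le\kappa\bigl(F(z+d)+F(z-d)\bigr)+(1-2\kappa)F(z)+Q_j(h)+O\bigl(1+\norm{h}_p^p\bigr).
\]
By~\eqref{eq:ind1} and~\eqref{eq:ind2}, the first two terms sum to at most $3$.
This proves~\eqref{eq:Qlower}.

\emph{Accuracy of the inner iteration.}
Fix $\Lambda:=2C_0+2$.
Let $\rho$ be the quantity of Lemma~\ref{lem:window} for the run on $Q_j$, so that $\norm{a_j}_p\le\rho$.
Lemma~\ref{lem:energy} for quadratic functions and~\eqref{eq:Qlower} give
\[
\Lambda\rho^p\le\rho-Q_j(a_j)\le\rho+C_0(1+\rho^p).
\]
This is impossible for $\rho>1$, so $\rho\le1$.
Since $L/\tau_j^2\le4^j$, Lemma~\ref{lem:window} yields
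\begin{equation}\label{eq:inner}
\norm{d_j}_p\le2,\qquad \norm{\nabla Q_j(d_j)}_q\le6\cdot4^j+2\Lambda+1=O(4^j).
\end{equation}

\emph{Values along the Newton direction.}
By~\eqref{eq:taylor},
\[
F(z_j+td_j)=F(z_j)+c_1t+c_2t^2+c_3t^3+O(|t|^p),
\]
where $c_1,c_2,c_3$ are the Taylor coefficients.
By~\eqref{eq:Qlower} and~\eqref{eq:inner},
\[
c_2=\frac12\ip{\nabla^2f(z_j)d_j}{d_j}=\ip{\nabla Q_j(d_j)}{d_j}-Q_j(d_j)\le O(4^j).
\]
The values at $t=\pm1,\pm2$ are nonnegative and $F(z_j)\le2$.
Hence $|c_1+c_3|\le c_2+O(1)$ and $|2c_1+8c_3|\le4c_2+O(1)$, so $|c_1|$ and $|c_3|$ are $O(4^j)$.
It follows that, for an absolute constant $C_1$,
\[
F(z_j+td_j)\le F(z_j)+C_14^j|t|\qquad\text{for }|t|\le2 .
\]
Fix $\lambda:=1/(16+8C_1)$.
Taking $t=\lambda_j$ gives $F(z_{j+1})\le F(z_j)+2^{-j-1}$.
Taking $t=\lambda_j\pm1$ gives
\[
4\lambda_j\bigl(F(z_{j+1}+d_j)+F(z_{j+1}-d_j)\bigr)\le4\lambda_j\bigl(4+2C_14^j\bigr)\le1 .
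\]
This completes the induction.

\emph{The final gradient.}
Let $e_j:=\nabla f(z_j)-\lambda_jb_j$, so that $e_0=0$.
By~\eqref{eq:taylor} and Assumption~\ref{asm}(b), both
\[
\nabla f(z_{j+1})-\nabla f(z_j)-\lambda_j\nabla^2f(z_j)d_j
\qquad\text{and}\qquad
\lambda_{j+1}b_{j+1}
\]
are within $O(\lambda_j^2)$ of $\frac12\lambda_j^2D^3f(z_j)[d_j,d_j,\cdot\,]$ in $\norm{\cdot}_q$.
For the second vector, we used $4\lambda_j\lambda_{j+1}=\frac12\lambda_j^2$.
Together with~\eqref{eq:inner}, this gives
\[
\norm{e_{j+1}-e_j}_q\le\lambda_j\norm{\nabla Q_j(d_j)}_q+O(\lambda_j^2)=O(2^{-j}),
\]
and hence $\norm{e_S}_q=O(1)$.
Finally, Assumption~\ref{asm}(a) gives $\norm{b_S}_q\le\norm{b_S}_2\le8\lambda_{S-1}L\norm{d_{S-1}}_2\le L$, while $\lambda_S\le4^{-S}\le1/L$.
Thus $\norm{\nabla f(z_S)}_q\le\norm{e_S}_q+1=O(1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:newton}]
Let $\hat r:=(\eps/(CM))^{q-1}$, which is within an absolute factor of $r$.
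Apply the method to $\hat f(x):=f(\hat rx)/(M\hat r^p)$, starting from $x_0/\hat r$.
This function satisfies Assumption~\ref{asm} with the constants $\hat L=CL\hat r/\eps$ and $\hat M=1$.
Its initial gap is $\hat\Delta=C\Delta/(\eps\hat r)$, and $\nabla\hat f(x)=(C/\eps)\nabla f(\hat rx)$.

Every interrupted round lowers $\hat f$ by more than $\lambda^2$.
One of the first $1+\hat\Delta/\lambda^2$ rounds is therefore completed, and Lemma~\ref{lem:round} gives $\norm{\nabla f(\hat rz_S)}_q\le\eps$.
The total cost is $O((1+\hat\Delta)(1+\hat L^{1/2}))$.
Under the conditions on $\eps$, this is $O(\Delta L^{1/2}\eps^{-3/2}r^{-1/2})$, as claimed.
\end{proof}

\section{Optimality of the Rates}\label{sec:lower}

\subsection{Lower Bound}
\begin{theorem}\label{thm:lower}
Fix $s\ge3$ and $q\in[1,2]$.
There is $c_s>0$ such that the following holds for all sufficiently small $\eps>0$.
For every deterministic method making at most $c_s\eps^{-1-q/2}$ oracle calls, there is $f\in\mathcal F_s$, with $m=1$ and $n$ polynomial in $1/\eps$, on which the output $x$ satisfies $\norm{\nabla f(x)}_q>\eps$.
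\end{theorem}

\begin{corollary}\label{cor}
For fixed $s\ge3$ and $q\in[1,2]$, the deterministic first-order complexity of reaching $\norm{\nabla f(x)}_q\le\eps$ on $\mathcal F_s$ is given by~\eqref{eq:main} as $\eps\to0$.
\end{corollary}
\begin{proof}
For $q=2$, GD gives the upper bound.
For $q<2$, replace $q$ by $\max\{q,3/2\}$ if $s=3$ and by $\max\{q,4/3\}$ if $s\ge4$.
This can only strengthen the requirement on the output.
Proposition~\ref{prop:examples}(i) and Theorems~\ref{thm:discrete} and~\ref{thm:newton} then give the upper bound.

Zhou~\cite{Zhou} considers smooth functions on $\R^m$, with $m$ unrestricted, whose initial gap and derivatives of orders $2,\dots,s$ are bounded by $1$.
His main theorem shows that deterministic first-order methods need $\Omega(\eps^{-7/4})$ calls on this class if $s=3$, and $\Omega(\eps^{-5/3})$ calls if $s\ge4$.
These functions belong to $\mathcal F_s$ with $n=1$, where all the norms $\norm{\cdot}_q$ coincide.
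Theorem~\ref{thm:lower} supplies the remaining term.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}
The hard instance is a chain of springs, in which the position of each node is the correlation of $x$ with a hidden vector.
Certain nodes, called gates, live on small groups of particles that feel a nonlinear potential.
The nodes between them, called relays, delay the flow of information.

\paragraph{The potential.}
Fix a $C^\infty$ function $\gamma$ and a constant $\gamma_0>0$ such that
\[
\gamma(t)\le\frac{\gamma_0t^2}{1+t^2}\ \text{ for all }t,\text{ with equality for }t\le5,
\qquad
\gamma(t)=-\gamma_0\ \text{ for }t\ge6 .
\]
After scaling both down, we may assume that $|\gamma|\le1/4$ and $|\gamma'|\le1/2$.
Then $\Gamma(t):=\int_0^t\gamma$ satisfies $\Gamma\le2$ on $\R$.
Let $W$ be the convex conjugate of $t\mapsto t^2/2+\Gamma(t)$.
We have $W(0)=0$, and $W'$ is the inverse of $t\mapsto t+\gamma(t)$.
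In particular, each derivative of $W$ of order at least two is bounded.

Let $\xi$ equal $\sqrt2$ with probability $1/3$ and $-1/\sqrt2$ otherwise, so that $\mathbb E\xi=0$ and $\mathbb E\xi^2=1$.
Define
\[
\chi(h):=\mathbb E[\xi\gamma(\xi h)]=\frac{\sqrt2}3\Bigl(\gamma(\sqrt2h)-\gamma(-h/\sqrt2)\Bigr).
\]
We have $|\chi|\le1/4$.
Moreover, $\chi(h)>0$ for all nonzero $h\le3$, and $\chi$ has a positive limit at $-\infty$.
Thus there is $\theta\in(0,1]$ such that
\begin{equation}\label{eq:chi}
\chi(h)\ge0\ \text{ if }h\le3,\qquad \chi(h)\ge2\theta\ \text{ if }h\le3\text{ and }|h|\ge1/2 .
\end{equation}
We fix $\zeta:=\theta^2/310$.
The next lemma takes the place of the usual rotation argument.
Its proof uses the vertex argument familiar from discrepancy theory~\cite{BF}.

\begin{lemma}\label{lem:flat}
There is an absolute constant $N_0$ such that, if $N\ge N_0(k+1)$, every subspace of $\R^N$ of codimension at most $k$ contains a vector $\sigma$ with
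\[
\frac1N\sum_i(\sigma^i)^2=1,\qquad \max_i|\sigma^i|\le2,\qquad
\sup_{h\in\R}\Bigl|\frac1N\sum_i\sigma^i\gamma(\sigma^ih)-\chi(h)\Bigr|\le\zeta .
\]
\end{lemma}
\begin{proof}
Intersect the subspace with the hyperplane $\sum_i\sigma^i=0$ and the cube $[-1/\sqrt2,\sqrt2]^N$.
This polytope contains $0$, so it has a vertex.
At a vertex, all but at most $k+1$ coordinates equal $\sqrt2$ or $-1/\sqrt2$.
Since the coordinates sum to zero, the proportions of these two values are $1/3+O(1/N_0)$ and $2/3+O(1/N_0)$.
Multiplying by a factor $1+O(1/N_0)$ therefore makes the mean square equal to one.
The functions $\gamma(t)$ and $t\gamma'(t)$ are bounded, so $t\mapsto t\gamma(th)$ is Lipschitz uniformly in $h$.
Hence the supremum is $O(1/N_0)$, and it suffices to take $N_0$ large.
\end{proof}

\paragraph{The instance.}
Let $K\ge2$ be an integer, and set
\[
\tau:=\lceil K^{1/q-1/2}\rceil+1\le3K^{1/q-1/2},\qquad D:=K(\tau+1),\qquad \mu:=\frac1{2K}.
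\]
Split half of the particles into $K$ equal groups $G_1,\dots,G_K$, and the other half into $\tau$ equal groups $B_1,\dots,B_\tau$.
We take $n$ large enough that each group has at least $N_0(2D+1)$ particles; $n=O(K^2\tau^2)$ suffices.

The nodes are $a=0,\dots,D$.
Node $a=j(\tau+1)$ is gate $j$ and has mass $\omega_a:=1$.
Node $a=j(\tau+1)+l$ with $1\le l\le\tau$ is a relay and has mass $\omega_a:=\tau$.
The nodes $a\ge1$ carry mutually orthogonal vectors $\sigma_a\in\R^n$ of the following form.
\begin{itemize}
\item For gate $j$, the vector $\sigma_a$ is supported on $G_j$, where it is a vector as in Lemma~\ref{lem:flat}.
\item For a relay in position $l$, it is supported on $B_l$, where it is $\tau/\sqrt K$ times such a vector.
\end{itemize}
In both cases, $\norm{\sigma_a}_2^2=\mu\omega_a$.
The positions of the nodes and of the gates are
\[
z_0:=3,\qquad z_a:=\frac{\ip{\sigma_a}{x}}{\mu\omega_a}\quad(a\ge1),\qquad u_j:=z_{j(\tau+1)} .
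\]
Spring $a$ joins nodes $a-1$ and $a$.
Its stiffness $\kappa_a$ is $3$ if one of its ends is a gate, and $3(\tau-1)$ otherwise.
Thus the reciprocals $1/\kappa_a$ sum to one over the springs between two consecutive gates.
Define
\begin{equation}\label{eq:hard}
f(x):=\frac\mu2\sum_{a=1}^D\kappa_a(z_a-z_{a-1})^2-\frac\mu2\sum_{j=1}^Ku_j^2+\frac1n\sum_{j=1}^K\sum_{i\in G_j}W(x^i).
\end{equation}

\begin{lemma}\label{lem:member}
There is a constant $C_s$, depending only on $s$, such that $f/C_s\in\mathcal F_s$.
\end{lemma}
\begin{proof}
The function has the form~\eqref{eq:model} once its affine part is absorbed into the $W_i$, and the required derivatives of $W$ are bounded.
Bessel's inequality gives $\mu\sum_{a\ge1}\omega_az_a^2\le\norm{x}_2^2$.
Since $\kappa_a\le3\min\{\omega_{a-1},\omega_a\}$, the Hessian $A$ of the first two terms of~\eqref{eq:hard} satisfies $-I\preceq A\preceq12I$.

It remains to bound the initial gap.
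Let $\sigma$ be the vector of gate $j\ge1$, so that $u_j$ is the mean of $\sigma^ix^i$ over $G_j$.
The Fenchel--Young inequality gives $W(x^i)\ge u_j\sigma^ix^i-\frac12(u_j\sigma^i)^2-2$.
The mean of $W(x^i)$ over $G_j$ is therefore at least $\frac12u_j^2-2$.
Hence $f\ge-2\mu K=-1$, while $f(0)=27\mu/2\le4$.
\end{proof}

\begin{lemma}\label{lem:large}
If $u_{K-1}=u_K=0$ at $x$, then $\norm{\nabla f(x)}_q>\zeta K^{-1/q}$.
\end{lemma}
\begin{proof}
Suppose that $g:=\nabla f(x)$ satisfies $\norm{g}_q\le\zeta K^{-1/q}$.
Let $t_a:=\kappa_a(z_a-z_{a-1})$ be the tension of spring $a$.

For a relay $a$, orthogonality gives $\ip{g}{\sigma_a}=\mu(t_a-t_{a+1})$.
The relays between gates $j-1$ and $j$ have disjoint supports, and the entries of their vectors are at most $2\tau/\sqrt K$ in absolute value.
Summing over consecutive relays, we find that any two tensions between these gates differ by at most
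\[
\frac1\mu\cdot\frac{2\tau}{\sqrt K}\norm{g}_1\le4\tau\sqrt K\,\norm{g}_q\le12\zeta .
\]
The difference $u_j-u_{j-1}=\sum_at_a/\kappa_a$ is a convex combination of these tensions.
Each of them is therefore within $12\zeta$ of $u_j-u_{j-1}$.

Now let $a$ be gate $j$, where $1\le j\le K-1$, and put $h_j:=u_j+t_{a+1}-t_a$.
For $i\in G_j$, we have $g^i=W'(x^i)-h_j\sigma_a^i$, that is,
\[
x^i=(h_j\sigma_a^i+g^i)+\gamma(h_j\sigma_a^i+g^i).
\]
Multiply by $\sigma_a^i$ and average over $G_j$.
The mean of $|g^i|$ over $G_j$ is at most $\mu^{-1/q}\norm{g}_q\le2\zeta$, and $t\mapsto t+\gamma(t)$ is $\frac32$-Lipschitz.
Lemma~\ref{lem:flat} thus gives $|u_j-h_j-\chi(h_j)|\le7\zeta$.
It follows that $|h_j-u_j|\le1/2$ and
\[
u_{j+1}-2u_j+u_{j-1}\le t_{a+1}-t_a+24\zeta\le-\chi(h_j)+31\zeta .
\]
By~\eqref{eq:chi},
\begin{equation}\label{eq:second}
u_{j+1}-2u_j+u_{j-1}\le
\begin{cases}
31\zeta&\text{if }|u_j|<1,\\
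-\theta&\text{if }|u_j|\ge1\text{ and }u_j\le2 .
\end{cases}
\end{equation}

We read the gates backwards, setting $U_k:=u_{K-k}$ and $V_k:=U_k-U_{k-1}$.
Then $U_0=U_1=0$ and $U_K=3$, and~\eqref{eq:second} bounds $V_{k+1}-V_k$ in terms of $U_k$.
Let $k^*\ge2$ be the first index with $U_{k^*}>2$.
We claim that $V_k\le\theta$ for $1\le k\le k^*$.
Indeed, let $k_0\le k$ be the last index with $V_{k_0}\le\theta/2$, which exists because $V_1=0$.
The values $U_{k_0},\dots,U_{k-1}$ increase by more than $\theta/2$ at each step, so at most $5/\theta$ of them lie in $(-1,1)$.
By~\eqref{eq:second}, $V$ can increase only at those indices.
Hence $V_k\le\theta/2+155\zeta/\theta=\theta$.

The claim gives $1\le2-\theta<U_{k^*-1}\le2$.
Applying~\eqref{eq:second} once more yields $V_{k^*}\le V_{k^*-1}-\theta\le0$.
This contradicts the definition of $k^*$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
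Take $K:=\lfloor(\zeta/(C_s\eps))^q\rfloor$, which is at least $2$ for small $\eps$.
Consider a deterministic method that makes fewer than $(K-1)(\tau+1)$ oracle calls, and regard its output as one more query.
We choose the hidden vectors while the method runs.

When the $k$-th query arrives, we choose $\sigma_k$ orthogonal to $\sigma_1,\dots,\sigma_{k-1}$ and to the first $k$ query points.
After the last query, we choose each remaining vector orthogonal to all queries and to all earlier vectors.
Each choice involves at most $2D$ linear constraints, so Lemma~\ref{lem:flat} makes it possible.

At the $k$-th query point, we then have $z_a=0$ for all $a\ge k$.
By~\eqref{eq:hard}, the value and gradient of $f$ at this point depend only on $\sigma_1,\dots,\sigma_k$.
Every query can therefore be answered when it arrives, consistently with the final function $f/C_s\in\mathcal F_s$.

The output satisfies $u_{K-1}=u_K=0$.
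By Lemma~\ref{lem:large}, the gradient of $f/C_s$ there has $\norm{\cdot}_q$-norm greater than $\zeta K^{-1/q}/C_s\ge\eps$.
Finally,
\[
(K-1)(\tau+1)\ge\frac12K^{1/q+1/2}=\Omega(\eps^{-1-q/2}).\qedhere
\]
\end{proof}

\section{Discussion and Future Work}
On $\mathcal F_s$, the size of the system does not affect the optimal exponents $7/4$ (for $s=3$) and $5/3$ (for $s\ge4$) as long as $q\le3/2$ and $q\le4/3$, respectively.
Beyond these thresholds, the optimal deterministic exponent is $1+q/2$, and it reaches that of GD at $q=2$.

Several questions remain open.
Theorem~\ref{thm:lower} concerns deterministic methods and uses a dense coupling.
It does not exclude faster randomized methods, or faster methods for sparse lattices and for the networks of Proposition~\ref{prop:examples}.
The lower bound of~\cite{Zhou} uses a large particle dimension $m$.
For scalar particles with $s\ge4$ and $q<4/3$, our results therefore place the optimal exponent only between $1+q/2$ and $5/3$.

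On the algorithmic side, our methods require $L$, $M$, and $\eps$ as inputs, and the method of Theorem~\ref{thm:newton} uses nested loops and function-value tests.
It would be useful to know whether a single loop such as~\eqref{eq:alg} can attain the optimal rate for $3<p\le4$, and whether the drag can be tuned without knowledge of the constants.

\end{document}
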